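# Greedy Hull Probing for Binary Segmentation Can Build $n^{k^2/2-O(k)}$ Facets

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the working space of the Probing Algorithm of Morimoto, Fukuda, and Tokuyama, which searches for a good binary split of $n$ categorical values with $k$ target classes. The algorithm grows a polytope inside the convex hull of all splits, and that hull has only $O(n^{k-1})$ facets. For every fixed $k\ge4$, we construct databases on which the inner polytope reaches $\Omega(n^{(k-2)\lfloor k/2\rfloor})$ facets, against an upper bound of $O(n^{(k-1)\lfloor k/2\rfloor})$. This happens before the algorithm has found a split with any prescribed fraction of the optimal gini gain, mutual information, or $\chi^2$. We assume that no facets are discarded and that the initial probes are drawn uniformly from the directions orthogonal to the vector of class totals. The result then holds with probability at least $1-2^{2-k}$, for the published priority rule and for every other rule that prefers facets with better vertices.

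**Index Terms**—Value groups, binary segmentation, hand probing, zonotope, beneath-beyond method, lower bound.

## 1 Introduction

We ask how large a data structure is built when a good binary segmentation is sought by probing a convex hull from the inside. The answer is that the intermediate hulls can be almost as complex as any polytope with as many vertices as the final hull, although the final hull is small.

### 1.1 Probing for a Value Group

Let $R$ be a relation with a conditional attribute that takes $n$ values and a target attribute that takes $k$ values, called *classes*. Throughout, $k$ is fixed. A *value group* is a set of conditional values. It splits $R$ into the records that have one of these values and the remaining records. Its *stamp point* is the vector in $\mathbb R^k$ that counts the former records by class. We write $\mathbf x(R)$ for the vector of class totals and $Z$ for the convex hull of all stamp points.

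The usual splitting criteria are convex, so some vertex of $Z$ is optimal. The Probing Algorithm [10] maintains the convex hull $Conv(I)$ of a set $I$ of known vertices. It repeatedly selects a facet of $Conv(I)$ and adds the stamp point farthest beyond it. Facets created by good points are selected first.

The cost is stated in [10] as $O((n+m)f)$, where $m$ and $f$ count the points and facets on the convex hull. That paper also reports experiments in which good splits appear before the working space becomes large.

### 1.2 Motivating Example

Suppose that there are ten classes, as in the largest experiment of [10]. The hull $Z$ has $O(n^9)$ vertices and facets, so the stated cost is $O(n^{18})$. We show that $Conv(I)$ can have $\Omega(n^{40})$ facets. Table 1 makes the same comparison for other values of $k$.

**TABLE 1. Exponents of $n$**

| Number of classes | 4 | 6 | 8 | 10 |
|---|---|---|---|---|
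| Size of $Z$, upper bound | 3 | 5 | 7 | 9 |
| $(n+m)f$, upper bound | 6 | 10 | 14 | 18 |
| **Size of $Conv(I)$, our lower bound** | **4** | **12** | **24** | **40** |
| Size of $Conv(I)$, upper bound | 6 | 15 | 28 | 45 |

### 1.3 Main Results

Call a rule for selecting facets *greedy* if it never selects a facet $F$ while some waiting facet has all its vertices strictly better than all vertices of $F$. The rule of [10] is greedy, however ties are broken. Section 2.3 states the algorithm precisely.

**Theorem 1.1.** *For every $k\ge4$ there is a $c_k>0$ with the following property. For every sufficiently large $n$ and every $\delta\in(0,1)$, there is a database with $n$ conditional values and $k$ classes on which the following holds with probability at least $1-2^{2-k}$, when the $k$ initial vectors are independent uniform unit vectors orthogonal to $\mathbf x(R)$.*

*For each of gini gain, mutual information, and $\chi^2$, and for every greedy rule, the Probing Algorithm, run without discarding facets, reaches a state in which*

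1. *at least $c_k\,n^{(k-2)\lfloor k/2\rfloor}$ facets are waiting, and*
2. *every split found so far has at most $\delta$ times the optimal value.*

Three consequences follow from the standard bounds recalled in Section 2.1.

First, the bound $O((n+m)f)$, with $m$ and $f$ measured on $Z$, fails for every $k\ge6$, even in expectation.

Second, the theorem is nearly tight. If $Z$ has $m$ vertices, then $Conv(I)$ always has $O(m^{\lfloor k/2\rfloor})$ facets, and our lower bound is $\Omega(m^{\lfloor k/2\rfloor-2/3})$. For $k\le3$ it has $O(m)$ facets, so four classes are necessary for any such growth.

Third, we obtain a statement that involves no algorithm. Among convex hulls of subsets of the vertices of a $k$-dimensional zonotope with $n$ generators, the largest number of facets lies between $\Omega(n^{(k-2)\lfloor k/2\rfloor})$ and $O(n^{(k-1)\lfloor k/2\rfloor})$.

The proof has two parts. We first use $O(N)$ conditional values to place $N^{k-2}$ vertices of $Z$ near each of $\lfloor k/2\rfloor$ parabolas. The hull of these vertices has many facets. We then force the algorithm to find these vertices before it finds the ones that would hide those facets.

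## 2 Hull Probing

### 2.1 Stamp Points and Zonotopes

For a finite multiset $\mathcal G\subset\mathbb R^k$ of *generators*, the *zonotope* $Z(\mathcal G)$ is the sum of the segments $[0,g]$, $g\in\mathcal G$. The hull $Z$ is the zonotope generated by the stamp points of the single values. We use the following standard facts [12].

- A vertex that maximizes a linear functional is the sum of all generators on which the functional is positive and some on which it is zero. We say that the vertex *contains* these generators.
- The generators of a subcollection $\mathcal G'$ that a vertex contains sum to a vertex of $Z(\mathcal G')$.
- The *antipode* $\bar x=\sum_{g\in\mathcal G}g-x$ of a vertex $x$ is a vertex.
- Negating a generator translates the zonotope.
- A zonotope with $n$ generators has $O(n^{k-1})$ faces.

By the Upper Bound Theorem [9], the hull of $m$ points in $\mathbb R^k$ has $O(m^{\lfloor k/2\rfloor})$ facets. In [10] this estimate is applied to $Z$. It is far too large for $Z$, but Theorem 1.1 shows that it is almost correct for $Conv(I)$.

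### 2.2 Criteria for Segmentation

Let a split put a fraction $p$ of the records in its first segment. Let $\mu_1,\mu_2,\mu$ be the class distributions of the two segments and of $R$. Each criterion has the form
$$p\,d(\mu_1,\mu)+(1-p)\,d(\mu_2,\mu).$$
For $Gini$, $d$ is the squared Euclidean distance. For the mutual information $Ent$, it is the Kullback–Leibler divergence. For $Chi$, it is $|R|$ times the $\chi^2$ divergence. Trivial splits have value zero.

**Lemma 2.1.** *Suppose that all class totals are equal. If a stamp point is $p\,\mathbf x(R)+v$, where $0<p<1$ and the coordinates of $v$ sum to zero, then*
$$Gini=\frac{\|v\|^2}{|R|^2p(1-p)},\qquad Chi=k|R|\cdot Gini.$$
*Moreover, $Ent=(k/2+o(1))\,Gini$ as $v/|R|\to0$ with $p$ fixed.*

**Proof.** We have $\mu_1-\mu=v/(p|R|)$ and $\mu_2-\mu=-v/((1-p)|R|)$. Substitution gives the two identities. The last statement is the second-order Taylor expansion of the divergence, in natural logarithms, at the uniform distribution. □

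### 2.3 The Probing Algorithm

A *hand probe* with vector $\Theta$ returns the sum of all generators that have nonnegative inner product with $\Theta$. This sum is a vertex of $Z$, since it uniquely maximizes $\Theta+\epsilon(1,\dots,1)$ for small $\epsilon>0$.

**Algorithm 2.1 (Probing, after [10])**

1. Probe with $k$ initial vectors. Let $I$ consist of the answers and their antipodes.
2. While $Conv(I)$ has a *waiting* facet, that is, one that has not been confirmed:
   - a. Select a waiting facet and probe with its outer normal.
   - b. If the answer lies beyond the facet, add it to $I$. Otherwise, confirm the facet.

The initial vectors in [10] are random, and vectors orthogonal to $\mathbf x(R)$ are recommended there. We draw all of them from that hyperplane.

The priority of a new facet in [10] is the value of the vertex whose insertion created it. Initial facets are not ranked there, and we may give each the value of any of its vertices. This rule is greedy. So are the rules that use the best, worst, or average value of the vertices of a facet.

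The implementation in [10] also drops facets when memory is exhausted or when an improvement is very small. We analyze the search with these two devices turned off.

### 2.4 Related Work

For two classes, sorting finds an optimal split [2]. For more classes, there are heuristics [2], [4] and approximation algorithms for the remaining impurity [8]. The Enumeration Algorithm of [10] examines hyperplane splits without maintaining an inner hull. Our lower bound concerns hull maintenance and does not apply to these methods.

Reconstructing a polytope by probes was studied by Dobkin, Edelsbrunner, and Yap [6]. The same inner approximation is used in multiobjective optimization. Csirmaz [5] shows that it makes at most $m+f$ oracle calls, and points out that intermediate polytopes can nevertheless be large.

The closest lower bounds are those of Avis, Bremner, and Seidel [1] and Bremner [3] for incremental convex hull algorithms; see also [7]. Bremner gives polytopes with $f$ facets for which every insertion order creates $f^{\Omega(\sqrt k)}$ facets. These polytopes are not zonotopes, so they are not hulls of stamp points. Our result covers greedy orders only. It holds for zonotopes, has an exponent within $2/3$ of the Upper Bound Theorem, and also bounds the quality of the splits found.

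Combining polygons in independent planes is a standard way to obtain many facets [1], and we use it in Lemma 3.2. Rörig, Witte, and Ziegler [11] showed that a zonotope can have a planar section with $\Omega(n^{k-1})$ vertices. We need long convex chains made of vertices of the zonotope itself, and we obtain them by a different construction. We know of no earlier lower bound of the form $n^{\Omega(k^2)}$ for hulls of zonotope vertices.

## 3 Construction

### 3.1 Preparation

Put $r=k-2$, $s=\lfloor k/2\rfloor$, and $q=\lceil k/2\rceil$. We first build the zonotope in convenient coordinates and convert it into class counts in Section 3.4. All parameters are chosen rational.

We identify $\mathbb R^k$ with the space of affine functions
$$x(\tau,y)=x_0+x_\tau\tau+\langle\nabla x,y\rangle,\qquad(\tau,y)\in\mathbb R\times\mathbb R^r.$$
Thus $\nabla$ always denotes the gradient in $y$. A *direction* $\theta=(\theta_0,\tau,y)$ is the linear functional
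$$x(\theta)=x_0\theta_0+x_\tau\tau+\langle\nabla x,y\rangle.$$
When $\theta_0=1$, we write $\theta=(\tau,y)$ and call it a *location*. A vertex is *extreme at* $\theta$ if it maximizes $x(\theta)$ over its zonotope.

For a finite set $A$ of functions, a *corner* of $\max A$ is a location at which the maximizing functions affinely span a hyperplane. Equivalently, it is the only location where those functions all agree. Distinct corners of $\max I$ give distinct facets of $Conv(I)$.

**Lemma 3.1.** *Suppose that $\max A$ has $v$ corners in the interior of a box $D$. If $\max A'$ is sufficiently close to $\max A$, uniformly on $D$, then it has at least $v$ corners in the interior of $D$.*

**Proof.** Choose disjoint neighborhoods of the corners in the interior of $D$. Each corner is the unique minimizer on $D$ of $\max A-a$, for some affine function $a$. When the two envelopes are close enough, the minimizers of $\max A'-a$ form a polytope inside the chosen neighborhood. Any vertex of this polytope is a corner of $\max A'$. □

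### 3.2 A Block with Many Corners

Let $Q=[-2,2]^r$ and $D=[1/20,1]\times[-3/2,3/2]^r$. Let $\Lambda$ consist of the linear forms $y_1,\dots,y_r$ and $\ell^*(y)=\sum_{i=1}^r3^iy_i$.

**Lemma 3.2.** *For every integer $N\ge2$ and every $L\ge2$, there are a collection $\mathcal B$ of $O(N)$ generators, all with $\nabla g\ne0$, and a finite set $U$ in the interior of $Q$, such that the following hold. The constant in $O(N)$ depends only on $k$.*

1. *If $g\in\mathcal B$, $y\in[-2L,2L]^r$, and $g(0,y)=0$, then $|\ell(y)|\le3^{r+1}$ for some $\ell\in\Lambda$.*
2. *For every $u\in U$, some $k-1$ linearly independent generators vanish at $(0,u)$.*
3. *Let $A$ be a set of vertices of $Z(\mathcal B)$, each extreme at some $(0,y)$ with $y\in Q$. Suppose that for every $u\in U$, some member of $A$ is extreme at $(0,u)$. Then $\max A$ has at least $(N^r-1)^s$ corners in the interior of $D$.*

**Proof.** We describe an envelope with many corners and then approximate it by sums of generators.

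*The target functions.* Note that $r=s+q-2$. Write $z_j=y_{s+j-1}$ for $2\le j\le q-1$, and put
$$o_1=y_1+\tfrac12-4\tau,\qquad o_j=z_j\quad(2\le j\le q-1),\qquad o_q=0.$$
The *targets* are the zero function and the functions
$$\varphi_{j,t}=o_j+ty_j-t^2\tau,\qquad 1\le j\le s,\quad t\in\{0,N^{-r},\dots,1-N^{-r}\}.$$
For even $k$, the zero function is $\varphi_{s,0}$. Let $\Psi\ge0$ be the maximum of the targets.

For each $j\le s$, choose consecutive parameters $t_j<t_j'$. If $k$ is odd, put $t_q=t_q'=0$. Consider the $k-1$ equations
$$y_j=(t_j+t_j')\tau\quad(j\le s),\qquad o_j+t_jt_j'\tau=t_qt_q'\tau\quad(j<q).$$
The equation for $o_1$ becomes
$$(4-t_1-t_1'-t_1t_1'+t_qt_q')\,\tau=\tfrac12.$$
Hence there is a unique solution. It has $1/10<\tau<1/2$ and $\|y\|_\infty<1$, so it lies in the interior of $D$.

At this solution, $ty_j-t^2\tau$ is maximized over the allowed parameters by $t_j$ and $t_j'$, with value $t_jt_j'\tau$. The second group of equations makes the maxima for different $j$ equal, and equal to zero if $k$ is odd. The solution is therefore a corner of $\Psi$. Different choices give different ratios $y_j/\tau$, so $\Psi$ has at least $(N^r-1)^s$ corners in the interior of $D$.

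*The set $U$.* Define centers $a_1,\dots,a_q\in\{-1,0,1\}^r$ as follows. The center $a_j$ has $y_j=0$ if $j\le s$, and $z_j=1$ if $2\le j\le q-1$. Its other coordinates are $-1$.

For a small $\epsilon>0$ and each $j\le s$, introduce affine coordinates
$$w_{j,j}=\epsilon^{-2}y_j,\qquad w_{j,i}=\epsilon^{-2}y_j+\epsilon^{-1}(y_i-a_{j,i})\quad(i\ne j).$$
Let $U$ consist of the points at which $(w_{j,1},\dots,w_{j,r})\in\{0,\dots,N-1\}^r$ for some $j\le s$. Such a point lies within $\epsilon N$ of $a_j$ in the maximum norm. If $k$ is odd, we also put $a_q$ in $U$.

*Steps and tests.* In the rest of this proof, $o(1)$ refers to $\epsilon\to0$ with everything else fixed, uniformly on $D$. For a nonconstant affine function $\ell(y)$, a *step of size $c$ at $\ell=h$* is the generator
$$c\tau+\epsilon^3(\ell(y)-h).$$
Every step used below equals $c\tau+o(1)$. A vertex extreme at $(0,y)$ contains the step if $\ell(y)>h$ and omits it if $\ell(y)<h$.

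Let $M$ be a large number, and let $S$ be a finite union of disjoint closed intervals. The *test* $(\ell,S)$ has a step of size $M$ at each left endpoint of $S$ and a step of size $-M$ at each right endpoint. Its contribution to a vertex extreme at $(0,y)$ is either $M\tau+o(1)$ or $o(1)$. In the first case the vertex *passes* the test. Passing requires $\ell(y)\in S$, and it is guaranteed when $\ell(y)$ is in the interior of $S$.

*The generators.* The collection $\mathcal B$ has six parts.

(a) The offsets $o_1,\dots,o_{q-1}$.

(b) The tests $(y_i,\ \{-1,0,1\}+[-3^{-r-2},3^{-r-2}])$ for all $i$, and the test $(\ell^*,\ \{\ell^*(a_1),\dots,\ell^*(a_q)\}+[-1,1])$.

(c) For each $j\le s$ and each $i$, the test on $w_{j,i}$ with the set
$$\big(\{0,\dots,N-1\}+[-\tfrac1{10},\tfrac1{10}]\big)\ \cup\ [-2\epsilon^{-2},-\tfrac12\epsilon^{-2}].$$

(d) For each $j\le s$, each $i$, and $h=\frac12,\frac32,\dots,N-\frac32$, the generator
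$$N^{-i}\epsilon^2(w_{j,i}-h)=N^{-i}y_j+o(1).$$

(e) Steps that compute a square. For $t=\sum_{i=1}^rN^{-i}d_i$, we have
$$t^2=\sum_iN^{-2i}d_i^2+\sum_{i<i'}N^{-i-i'}\big((d_i+d_{i'})^2-d_i^2-d_{i'}^2\big).$$
Thus $-t^2$ is a sum of $O(r^2)$ terms $cd^2$, where $d$ is $d_i$ or $d_i+d_{i'}$. For each term and each $j\le s$, let $\ell$ be $w_{j,i}$ or $w_{j,i}+w_{j,i'}$, respectively. Include a step of size $2ch$ at $\ell=h$ for $h=\frac12,\frac32,\dots,2N-\frac12$. For an integer $0\le d\le2N$, the sizes of the steps with $h<d$ sum to $cd^2$.

(f) The generators $\epsilon^3\ell$ and $\epsilon^3(\ell+\tau)$, for every $\ell=w_{j,i}-d$ with $d\in\{0,\dots,N-1\}$ and for every $\ell=y_i+1$. These are all $o(1)$.

There are $O(N)$ generators, and part (f) gives Property 2. For small $\epsilon$, a zero $(0,y)$ of a generator with $y\in[-2L,2L]^r$ has either $|y_i|\le3$ for some $i$ or $|\ell^*(y)|\le3^{r+1}$. This gives Property 1.

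*The envelope.* Let $J$ be the number of tests, and let $x$ be a vertex extreme at $(0,y)$.

Suppose that $x$ passes all tests. The values of $\ell^*$ on $\{-1,0,1\}^r$ are distinct multiples of 3, so (b) places $y$ within $3^{-r-2}$ of a center $a_j$. Part (a) then contributes $o_j$. Parts (d) and (e) contribute nothing for indices other than $j$.

If $j\le s$, then (c) places each $w_{j,i}(y)$ within $1/10$ of a digit $d_i$. With $t=\sum N^{-i}d_i$, parts (d) and (e) contribute $ty_j-t^2\tau+o(1)$. Hence
$$x-JM\tau=\varphi_{j,t}+o(1).$$
If $j>s$, then $x-JM\tau=o(1)$. A vertex extreme at $(0,u)$ with $u\in U$ passes all tests when $\epsilon$ is small, and every target arises from some $u$.

Suppose instead that $x$ fails a test. On $D$, the total absolute value of the generators outside the tests is bounded by a number $c$ that is independent of $M$ and of small $\epsilon$. Therefore $x-JM\tau\le c-M/20+o(1)$ on $D$. Fix $M>20(c+1)$, so that this is negative.

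It follows that $\max A-JM\tau=\Psi+o(1)$ on $D$, uniformly over all sets $A$ allowed in Property 3. Lemma 3.1 completes the proof. □

### 3.3 The Zonotope

We use several copies of the block, so that a random start is likely to surround at least two of them.

**Positions of the copies.** Fix a rational linear map $\iota:\mathbb R^{k-1}\to\mathbb R^k$ whose columns form an orthogonal basis of the hyperplane of coordinate sum zero. For a uniform unit vector $\Theta$ in that hyperplane, put
$$(\xi_0,\xi)=\iota^{T}\Theta,\qquad\omega=\xi/\xi_0\in\mathbb R^r.$$
The vector $\omega$ has a density and has the same distribution as $-\omega$.

Let $\omega_1,\dots,\omega_k$ be independent copies of $\omega$. For every nonconstant $\nu\in\{0,1\}^k$, the points $(\nu_i,\omega_i)\in\mathbb R^{k-1}$ are almost surely affinely independent. We can therefore fix a positive integer $K$ such that the following event has probability at least $1-2^{1-k}$.

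> **(E)** All $\omega_i$ lie in $[-K,K]^r$. For every nonconstant $\nu\in\{0,1\}^k$, the simplex with vertices $(\nu_i,\omega_i)$ has volume at least $1/K$.

By compactness, there is an $\eta\in(0,1)$ with the following property. If the vertices and the centroid of such a simplex are each moved by at most $\eta$ in the maximum norm, then the volume stays at least $1/(2K)$, and all barycentric coordinates of the moved centroid are at least $1/(2k)$.

Choose a finite rational set $\Omega\subset[-K-1,K+1]^r$ such that every point of $[-K,K]^r$ is within $\eta/2$ of at least two members. Choose it generically, so that every form in $\Lambda$ is injective on $\Omega$. Next, choose a multiple $L_0\ge12/\eta$ of 4 such that $L_0\Omega\subset4\mathbb Z^r$ and
$$|\ell(y-b')|>3^{r+1}\quad\text{for all }\ell\in\Lambda,\ \text{all distinct }b,b'\in L_0\Omega,\ \text{and all }y\in b+Q.\tag{1}$$
Put $L=L_0(K+2)$. All these choices depend only on $k$.

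**Light generators.** Take the block $\mathcal B$ of Lemma 3.2. For each $b\in L_0\Omega$, include the translated generators $g(\tau,y-b)$, $g\in\mathcal B$. By (1) and Property 1, the generators of the other copies have constant nonzero signs on $\{0\}\times(b+Q)$.

**Medium generators.** Choose $B$ so that $B/2$ exceeds both $\sum\|\nabla g\|_\infty$ and the maximum of $\sum|g|$ on $[0,1]\times[-L,L]^r$. Both sums run over the light generators. Include the *grid generators*
$$B(y_i-h),\qquad1\le i\le r,\quad h\in2+4\mathbb Z,\quad|h|<L.$$

Consider all linear combinations of the light and grid generators with coefficients in $\{-1,0,1\}$. Only finitely many locations are the unique common zero of a set of such combinations. Choose $H\ge2$ larger than the $\tau$-coordinate of each of these locations, and include two *gates*,
$$B(\tau-H)\qquad\text{and}\qquad g^*=B(\tau-H-1).$$

The grid generators and the gates are *medium*. The light and medium generators together are *fine*. The *fine part* of a vertex is the sum of the fine generators that it contains, and its medium part is defined in the same way.

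Choose $y^\circ\in(2,6)^r$ such that $g^*$ is the only fine generator that vanishes at $(H+1,y^\circ)$. Put $\theta^\rho=(H+1+\rho,y^\circ)$. The signs of the fine generators at $\theta^\rho$ are the same for all sufficiently small $\rho>0$.

**Heavy generators.** Call $(0,u)$ a *marked location* if $u\in b+U$ for some $b\in L_0\Omega$. The zero sets of the fine generators divide the space of locations into open convex *fine cells*.

Choose $\gamma\in(0,1/20)$ so small that the following holds: every fine cell that meets $\{\tau<0\}$ and has a marked location in its closure also meets $\{\tau=-\gamma\}$. Choose $\kappa>0$ smaller than every nonzero absolute value of a fine generator at a marked location. For a large $W$, include
$$G_0=W\gamma+c_0,\qquad G_1=W(\tau+\gamma),\qquad G_2=W\tau+\kappa,$$
where $c_0$ is specified next.

Let $Z$ now denote the zonotope of all these generators. Let $x^+$ be its vertex extreme at $\theta^\rho$ for small $\rho>0$, let $x^-$ be the antipode of $x^+$, and put $\Delta=x^+-x^-$. Thus $\Delta$ is the sum of all generators, each signed to be positive at $\theta^\rho$. We choose $c_0$ so that
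$$\Delta(-\gamma,0)=0.\tag{2}$$
The terms in $W$ cancel in this equation, so $c_0$ does not depend on $W$. The grid generators contribute $2B$ to each coordinate of $\nabla\Delta$, and the light generators contribute less than $B/2$ in absolute value. Hence $\nabla\Delta\ne0$.

From here through Lemma 4.5, asymptotic notation refers to $W\to\infty$. The implied constants may depend on all earlier choices, including $N$. They do not depend on the start, the run, or small $\rho$. We take $W$ large enough for all comparisons below. Note that $\Delta=2W(\tau+\gamma)+O(1)$.

The heavy generators lie in a plane, and they divide the vertices of $Z$ into the six *clusters* of Table 2. A bar denotes the antipodal cluster. The values in the table are valid on any fixed bounded set of locations.

**TABLE 2. Clusters of Vertices**

| Cluster | Heavy generators contained | $x(\tau,y)/W$, up to $O(1/W)$ | Type |
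|---|---|---|---|
| $C_0$ | $G_0$ | $\gamma$ | high |
| $C_1$ | $G_0,G_1$ | $2\gamma+\tau$ | high |
| $C_2$ | $G_0,G_1,G_2$ | $2\gamma+2\tau$ | low |
| $\bar C_0$ | $G_1,G_2$ | $\gamma+2\tau$ | high |
| $\bar C_1$ | $G_2$ | $\tau$ | high |
| $\bar C_2$ | none | $0$ | low |

We call the vertex $x^*=x^+-g^*\in C_2$ and its antipode $x^-+g^*$ the *hidden* vertices.

### 3.4 The Database

Define a linear map $\pi:\mathbb R^k\to\mathbb R^{k-1}$ by
$$\pi(x)=(x'_0,\ L_0\nabla x'),\qquad x'=x-(x_\tau/\Delta_\tau)\Delta.$$
Its kernel is spanned by $\Delta$. For $\lambda>0$, the linear map
$$X(x)=\frac{x(\theta^\rho)}{k}(1,\dots,1)+\lambda\,\iota\pi(x)$$
is therefore invertible.

Sign each generator so that it is positive at $\theta^\rho$, and apply $X$. If $\lambda$ is small, all the resulting vectors have positive coordinates. After multiplication by a common denominator, they are the class counts of the conditional values of our database. This common factor changes neither the probes nor any ratio of objective values, and we suppress it.

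A vertex $x$ of $Z$ corresponds to the stamp point $X(x-x^-)$. The class totals $X(\Delta)$ are all equal. The correspondence is an affine isomorphism, so we may follow the algorithm in the space of functions.

**Lemma 3.3.** *For large $W$, the parameters $\rho$ and $\lambda$ can be chosen so that the following hold under all three criteria.*

1. *Every high vertex is strictly better than every low vertex that is not hidden.*
2. *Every vertex that is not hidden has at most $\delta$ times the optimal value.*

**Proof.** For a vertex $x\ne x^\pm$, put
$$p=\frac{(x-x^-)(\theta^\rho)}{\Delta(\theta^\rho)},\qquad\Gamma(x)=\frac{\|\iota\pi(x-x^-)\|^2}{p(1-p)}.$$
Put $\Gamma(x^\pm)=0$. Antipodes have the same value of $\Gamma$.

If $x\in C_0\cup C_1$, then $\pi(x-x^-)=(W\gamma,0)+O(1)$. Hence $\Gamma(x)=\Omega(W^2)$.

Let $x\in\bar C_2$ be different from $x^-$ and $x^-+g^*$. Then $x-x^-$ is a sum of signed fine generators, at least one of which is not $g^*$. Its value at $\theta^\rho$ is bounded above and below by positive constants. Thus $p=\Theta(1/W)$. Since $\pi(x-x^-)=O(1)$, we get $\Gamma(x)=O(W)$.

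Now fix $W$ and let $\rho\to0$. The value of $\Gamma$ stays bounded at every vertex that is not hidden. At $x^-+g^*$ we have $p\to0$. Also, $\pi(g^*)\ne0$, because $\nabla g^*=0$ and $\nabla\Delta\ne0$. Hence $\Gamma$ tends to infinity at the hidden vertices.

For small $\rho$, both assertions therefore hold strictly for $\Gamma$. By Lemma 2.1, each criterion is asymptotically proportional to $\Gamma$ as $\lambda\to0$. There are finitely many vertices, so a small $\lambda$ suffices. □

## 4 Behavior of the Algorithm

### 4.1 The Initial Points

Let $\Theta_1,\dots,\Theta_k$ be the initial vectors, and define $\omega_i$ from $\Theta_i$ as in Section 3.3. In the space of functions, $\Theta_i$ acts as a multiple of $x\mapsto\langle\iota^T\Theta_i,\pi(x)\rangle$. Up to a nonzero factor, this is evaluation at the location where $y=L_0\omega_i$ and $\Delta=0$. By (2), that location has
$$\tau=-\gamma-L_0\langle\nabla\Delta,\omega_i\rangle/\Delta_\tau.$$
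Let $x^1,\dots,x^k$ be the vertices extreme at these locations. They are almost surely unique. The initial set consists of them and their antipodes.

Put $\nu_i=1$ if $\langle\nabla\Delta,\omega_i\rangle<0$, and $\nu_i=0$ otherwise. The $\nu_i$ are independent fair bits. Call the start *good* if (E) holds and $\nu$ is nonconstant. A start is good with probability at least $1-2^{2-k}$.

For the rest of this section, fix a good start, a criterion, and a greedy rule. The initial locations have $\tau=-\gamma+O(1/W)$, so $x^i\in C_{\nu_i}$. In particular, all initial points are high, and every high cluster is represented.

Define an affine map $\Phi:\mathbb R^k\to\mathbb R^{k-1}$ by
$$\Phi(x)=\Big(\frac{x_\tau}{W},\ \frac{\sigma(x)}{L_0}\Big),\qquad\sigma(x)=\frac{4\nabla x}{B}-(L,\dots,L).$$
Two functions have the same image exactly when they differ by a constant.

If $x$ is extreme at $(\tau,y)$ with $y\in[-L,L]^r$, then the number of grid generators for coordinate $i$ that it contains is within $1/2$ of $(y_i+L)/4$. By the choice of $B$,
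$$\|\sigma(x)-y\|_\infty\le4.\tag{3}$$
Consequently, $\Phi(x^i)$ is within $\eta$ of $(\nu_i,\omega_i)$.

**Lemma 4.1.** *If the values of $x^1,\dots,x^k$ at a location $(\tau,y)$ differ by $O(1)$, then $\tau=-\gamma+O(1/W)$ and $y=O(1)$.*

**Proof.** We have
$$(x^i-x^j)(\tau,y)=(x^i-x^j)(-\gamma,0)+\big\langle\Phi(x^i)-\Phi(x^j),\ \big(W(\tau+\gamma),\ BL_0y/4\big)\big\rangle.$$
The first term is $O(1)$ by Table 2. The points $\Phi(x^i)$ form a bounded simplex of volume at least $1/(2K)$. Hence the vector $(W(\tau+\gamma),BL_0y/4)$ is $O(1)$. □

The same identity shows that the $x^i$ all agree at exactly one location. There they have value $W\gamma+O(1)$, while their antipodes have value $-W\gamma+O(1)$. Thus the initial hull is full-dimensional.

### 4.2 Points That Are Not Found

Call a facet of $Conv(I)$ *high* if all its vertices are high, and *final* if its hyperplane supports $Z$. A facet that is not final is waiting. Let $T$ be the first time at which every high facet is final. This time exists, since the algorithm ends with $Conv(I)=Z$.

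**Lemma 4.2.** *Every facet selected before time $T$ has a high vertex, and $I$ contains no hidden vertex at time $T$.*

**Proof.** We use induction on the steps. Suppose that $I$ contains no hidden vertex and that time $T$ has not been reached. Some high facet is waiting. By Lemma 3.3 and greediness, the selected facet $F$ has a high vertex.

Suppose that the probe returns $x^*$. The gates and grid generators force its direction to be, after positive scaling, a location $\theta=(\tau,y)$ with
$$H\le\tau\le H+1,\qquad y\in[2,6]^r.$$
At such a location, Table 2 ranks $C_2$ first and $\bar C_0$ second, with gaps of order $W$. Since $F$ has a high vertex, $I$ does not meet $C_2$. Since $I$ meets $\bar C_0$, all vertices of $F$ belong to $\bar C_0$.

Every vertex of $\bar C_0$ is extreme at a direction where $G_0<0<G_2$. Such a direction has $\theta_0<0<\tau$, so the vertex contains both gates. The differences between vertices of $F$ are therefore $\{-1,0,1\}$-combinations of light and grid generators. Their unique common zero is $\theta$, contrary to the choice of $H$.

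The antipodal argument, using the fact that $I$ meets $C_0$, excludes the other hidden vertex. □

For $b\in L_0\Omega$, let $\zeta_b$ be the sum of the grid generators that are positive in the interior of $b+Q$. Call a vertex of $C_2$ a *$b$-vertex* if these are exactly the medium generators that it contains.

**Lemma 4.3.** *Let $x\in I$ be a $b$-vertex at time $T$. Unless $x$ was the first point of $C_2$ to be inserted, its fine part is extreme at some location $(0,y)$ with $y\in b+Q$.*

**Proof.** Let $\theta=(\theta_0,\tau,y)$ be the unit direction of the probe that inserted $x$. Since $x\in C_2$, all three numbers $G_i(\theta)$ are nonnegative.

The selected facet has a high vertex, whose value at $\theta$ is at least that of an earlier point of $C_2$. The high vertex omits some heavy generator, and fine parts have values $O(1)$. Hence $G_i(\theta)=O(1)$ for some $i$. It follows that $\theta$ is within $O(1/W)$ of the compact set
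$$\mathcal E=\{\text{unit directions with }\theta_0\ge0,\ \tau\ge0,\ \theta_0\tau=0\}.$$

The zonotope of the fine generators has finitely many closed normal cones, and they do not depend on $W$. Those that miss $\mathcal E$ have positive distance from it. For large $W$, the fine part of $x$ is therefore extreme at some direction in $\mathcal E$.

That direction cannot have $\theta_0=0$. If it did and some $y_i\ne0$, then $x$ would contain all or none of the grid generators for coordinate $i$. If it did and $y=0$, then $\tau>0$ and $x$ would contain the gates. Neither is possible for a $b$-vertex.

The direction is thus a positive multiple of a location $(0,y)$. The grid generators contained in $x$ force $y\in b+Q$. □

### 4.3 Points That Must Be Found

Let $(\bar\nu,\bar\omega)$ be the centroid of the points $(\nu_i,\omega_i)$, so that $0<\bar\nu<1$. Call $b\in L_0\Omega$ *central* if $\|b/L_0-\bar\omega\|_\infty\le\eta/2$. At least two positions are central.

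**Lemma 4.4.** *Let $b$ be central. Let $\theta=(-\gamma,y)$ lie in a fine cell, with $y\in b+Q$, and let $z$ be the sum of the fine generators that are positive at $\theta$. Then $G_0+G_1+z\in I$ at time $T$.*

**Proof.** The face of $Z$ extreme at $\theta$ is the edge from $G_0+z$ to $G_0+G_1+z$. Consider its interior point
$$v=G_0+\bar\nu G_1+z.$$
By (3) and $L_0\ge12/\eta$, the point $\Phi(v)$ is within $\eta$ of $(\bar\nu,\bar\omega)$. Therefore
$$v=\sum_i\alpha_ix^i+\beta,\qquad\sum_i\alpha_i=1,\quad\alpha_i\ge\frac1{2k},$$
where $\beta$ is a constant function. Evaluation at $\theta$ gives $\beta=O(1)$.

The line of functions that differ from $v$ by a constant thus meets $Conv(I)$. Let $v'$ be the largest function in this intersection. Since $v$ is extreme at $\theta$ in $Z$, we have $v'\le v$. The point $v'$ lies on a facet $F$ whose outer normal has positive first coordinate. Scale this normal to a location $\theta'$. For every $i$,
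$$x^i(\theta')\le v'(\theta')\le v(\theta')=\sum_j\alpha_jx^j(\theta')+\beta.$$
It follows that $0\le v'(\theta')-x^i(\theta')\le2k\beta$.

By Lemma 4.1, $\theta'$ is bounded and its $\tau$-coordinate is $-\gamma+O(1/W)$. Table 2 shows that all vertices of $F$ lie in $C_0\cup C_1$. Thus $F$ is high, and at time $T$ it is final.

Consequently $v(\theta')\le v'(\theta')$, and so $v=v'\in Conv(I)$. The set $I$ consists of vertices of $Z$, and $v$ is interior to an edge of $Z$. Both endpoints of that edge must belong to $I$. □

**Lemma 4.5.** *Let $b$ be central and let $u\in b+U$. At time $T$, the set $I$ contains a $b$-vertex whose fine part is extreme at $(0,u)$.*

**Proof.** Put $\theta=(0,u)$ and $h=\max_{x\in Z}x(\theta)$. Consider the fine cells that meet $\{\tau<0\}$ and have $\theta$ in their closure. Each lies over $b+Q$, and each meets $\{\tau=-\gamma\}$ by the choice of $\gamma$.

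By Lemma 4.4, each such cell supplies a point $G_0+G_1+z$ of $I$, with $z$ extreme at $\theta$. Since $G_2(\theta)=\kappa$, all these points lie in the hyperplane
$$x(\theta)=h-\kappa.\tag{4}$$

We claim that they affinely span it. Take any of the $k-1$ independent generators $g$ provided by Property 2 of Lemma 3.2. Since $\nabla g\ne0$, its zero set enters $\{\tau<0\}$ arbitrarily close to $\theta$. Two of our cells are therefore adjacent across this zero set, and their points differ by a nonzero multiple of $g$. This proves the claim.

Suppose that no point of $I\cap C_2$ has its fine part extreme at $\theta$. By the choice of $\kappa$, every point of $I\cap C_2$ then has value less than $h-\kappa$. Points of $C_1$ have value at most $h-\kappa$, and points of the other four clusters have value $h-\Omega(W)$. Hence (4) defines a high facet of $Conv(I)$ that is not final. This contradicts the definition of $T$.

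Some point of $I\cap C_2$ therefore has its fine part extreme at $\theta$. It is a $b$-vertex, because $u$ is in the interior of $b+Q$. □

### 4.4 Counting the Facets

**Proof of Theorem 1.1.** Consider the set $I$ at time $T$ after a good start. Assertion 2 follows from Lemmas 3.3 and 4.2.

The first point inserted in $C_2$ is a $b$-vertex for at most one $b$. Choose a central $b$ for which it is not, and let $I_b$ be the set of $b$-vertices in $I$.

By Lemma 4.3, the fine part of each member of $I_b$ is extreme at a location in $\{0\}\times(b+Q)$. On that set, the generators of the other blocks have constant signs. The members of $I_b$ therefore differ only in their contributions from the block at $b$. By Lemma 4.5, these contributions, translated back to $Q$, satisfy the hypothesis of Property 3 of Lemma 3.2. Hence $\max I_b$ has at least $(N^r-1)^s$ corners in the interior of $(0,b)+D$.

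All other points of $I$ lie strictly below $\max I_b$ on this box. For points outside $C_2$, this follows from Table 2 and $\tau\ge1/20$. A point of $C_2$ that is not a $b$-vertex has a medium part of at most $\zeta_b-B/2$ on the box, because every medium generator has absolute value at least $B/2$ there. By the choice of $B$, the light generators cannot make up this loss.

Thus $Conv(I)$ has at least
$$(N^{k-2}-1)^{\lfloor k/2\rfloor}$$
facets.

The number of generators is $O(N)$, with a constant that depends only on $k$. Given a large $n$, we can therefore take $N=\Theta(n)$ and use at most $n$ generators. To obtain exactly $n$ conditional values, we multiply all counts by a suitable integer and divide one generator into equal parts. This only rescales the zonotope.

Finally, each final facet of $Conv(I)$ lies in a different facet of $Z$, so there are $O(n^{k-1})$ of them. All other facets are waiting. Since $(k-2)\lfloor k/2\rfloor>k-1$ for $k\ge4$, Assertion 1 follows. □

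## 5 Concluding Remarks

We have shown that greedy hull probing without discarding can build $n^{k^2/2-O(k)}$ facets, and that the leading term of this exponent is the largest possible. The small size of the final hull therefore gives almost no control over the working space. On our databases, with the stated probability, an implementation with less space than the lower bound must start discarding facets before it has seen a good split.

The theorem concerns one distribution of initial vectors and a worst-case family of databases. We have not tried to keep the number of records small, and the result does not conflict with the experiments in [10]. It also does not determine what a particular discarding policy eventually returns.

Two questions remain. The first is the exact exponent for hulls of zonotope vertices, which lies between $(k-2)\lfloor k/2\rfloor$ and $(k-1)\lfloor k/2\rfloor$. The second is whether some nongreedy rule keeps $Conv(I)$ of size $n^{O(k)}$ on every database.
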